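# The exactness threshold of the capped-ℓ₁ relaxation for composite sparse optimization

Claude

*Autonomous unpublished manuscript*

**Abstract:** The composite cardinality penalty $\|W\mathbf x\|_0$ is often replaced by a capped-$\ell_1$ penalty. We ask how large the cap can be if the global minimizers and the optimal value are to be preserved for every Lipschitz convex loss. When $W$ has dependent rows, the published bound in terms of $\sigma_{\min}(W)$ is not valid. First, we bound the threshold from above by an error bound constant $h(W)$ that involves only the zero patterns of $W\mathbf x$. Second, we use randomized rounding to show that this bound is correct within a factor $1+\Delta$ for integer matrices with subdeterminants at most $\Delta$, and that this factor is sharp. For any real matrix, we show that the worst factor over row repetitions and norms equals its circuit imbalance, up to a logarithm. Finally, for graph differences we determine the threshold within a factor 2 by a Cheeger-type formula. We deduce that, for multigraphs, no polynomial-time computable quantity approximates the threshold within $n^{1/2-\varepsilon}$ unless P = NP.

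**Keywords:** composite sparsity; capped-$\ell_1$ penalty; exact relaxation; circuit imbalance; randomized rounding

**Mathematics Subject Classification:** 90C26, 90C27, 90C46, 68Q17

## 1. Introduction

In many regression and imaging models, the sparse object is a linear image $W\mathbf x$ of the unknown vector. Such models lead to the problem

$$\min_{\mathbf x\in\Omega}\ \mathcal W_0(\mathbf x):=f(\mathbf x)+\lambda\|W\mathbf x\|_0, \tag{1.1}$$

where $W\in\mathbb R^{p\times n}$, $\lambda>0$, $\Omega=\{\mathbf x: l\le W\mathbf x\le u\}$, and $f$ is a convex loss with Lipschitz constant $L$. A typical example is the $\ell_1$ loss $\frac1m\|A\mathbf x-b\|_1$. The capped-$\ell_1$ relaxation of (1.1) with cap $\nu>0$ is

$$\min_{\mathbf x\in\Omega}\ \mathcal W_\nu(\mathbf x):=f(\mathbf x)+\lambda\Phi_\nu(W\mathbf x),\qquad \Phi_\nu(d):=\sum_{i=1}^p\min\Big\{1,\frac{|d_i|}{\nu}\Big\}. \tag{1.2}$$

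It is *exact* if the two problems have the same optimal value and the same global minimizers. A small cap makes the penalty steep, so one wants the largest cap that is still exact.

For $W=I$, exactness was studied by H. A. Le Thi et al. [3], and W. Bian and X. Chen [2] obtained it under the condition $\nu<\lambda/L$. E. Soubies et al. [4] constructed an exact continuous penalty for least squares. Q. Li and N. Zhang [5] allowed an arbitrary $W$ and proved exactness for sufficiently small caps for certain indicator and $\ell_0$ data terms. Recently, W. Bian, H. Tao and F. Wu [6] treated Lipschitz losses when $W$ has full row rank, with a threshold proportional to $\sigma_{\min}(W^\top)$. The proofs in [2, 6] rest on a *lower bound property*: at a stationary point, no penalized entry has modulus in $(0,\nu)$.

Full row rank excludes redundant frames and differences on any graph with a cycle. W. Yang, L. Pan and J. Wan [1] considered matrices of full column rank and stated exactness for $\nu<\lambda\sigma_{\min}(W)/L$. Example 4.3 below shows that this statement already fails for a $3\times2$ matrix. This raises the question of which quantity should take the place of $\sigma_{\min}(W)$.

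In this paper, we denote the best such quantity by $\nu^*(W)$. Hoffman's error bound [7], applied to all sets of rows, gives a valid lower bound on $\nu^*(W)$, but it can be too small by a factor of order $\sqrt n$. We use only those sets of rows that occur as the zero set of some $W\mathbf x$, and call the resulting error bound constant $h(W)$. Our main result, Theorem 3.2, gives for $\Omega=\mathbb R^n$

$$\frac{h(W)}{1+\rho(W)}\le\nu^*(W)\le h(W),\qquad \rho(W):=\min\{\Delta(W),\ \kappa(W)(1+\ln p_0)\}. \tag{1.3}$$

Here $\Delta$ is a subdeterminant bound, $\kappa$ is the circuit imbalance, and $p_0$ is the number of distinct rows. The lower bound extends to box constraints. Theorem 3.3 shows that $1+\Delta$ is sharp for the $\ell_1$ loss, and that a factor $\kappa(W)$ is unavoidable for every $W$ once rows may be repeated.

For graphs, (1.3) determines the threshold within a factor 2. This implies that no efficiently computable formula, spectral or otherwise, can be essentially more accurate in the worst case than a trivial estimate, unless P = NP (Theorem 4.2). It also shows that exactness can persist for caps of order $\sqrt n$ times larger than those at which the lower bound property fails (Example 4.5). Hence (1.3) cannot be obtained from that property.

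Our proof instead rounds an arbitrary point to a random zero pattern. The sampling ideas come from approximation algorithms. One sampler generalizes the randomly shifted intervals used for truncated linear metrics by A. Gupta and É. Tardos [9] and C. Chekuri et al. [10]. The other adapts the exponential clocks of N. Buchbinder et al. [11] to circuit decompositions [8].

**Notation.** We fix an arbitrary norm $\|\cdot\|$ on $\mathbb R^n$ and use it for distances and Lipschitz constants. For $I\subseteq[p]:=\{1,\dots,p\}$, $W_I$ is the corresponding row submatrix, $K_I:=\ker W_I$ and $I^c:=[p]\setminus I$. We write $t_+=\max\{t,0\}$.

If $W$ is an integer matrix of rank $r$, then $\Delta(W)$ is the largest modulus of an $r\times r$ minor. Otherwise $\Delta(W):=\infty$. A nonzero $g\in\operatorname{range}W$ is *elementary* if its support is minimal under inclusion among such vectors. The *circuit imbalance* [8] is

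$$\kappa(W):=\max\{|g_j/g_i| : g \text{ elementary},\ i,j\in\operatorname{supp}g\}.$$

## 2. The exactness threshold of problem (1.2)

We work under the following assumptions. There is no condition on the rank of $W$.

**Assumption 2.1.** We have $l\le0\le u$, with infinite entries allowed, and $\Omega\not\subseteq\ker W$.

**Assumption 2.2.** The loss $f$ is convex, bounded below and $L$-Lipschitz on $\Omega$, where $L>0$.

### 2.1. A criterion for exactness

**Definition 2.3.** The *exactness threshold* $\nu^*(W,\Omega)$ is the supremum of all $c\ge0$ such that (1.2) is exact for all $\lambda,L>0$, all $f$ satisfying Assumption 2.2, and all $0<\nu<c\lambda/L$. We put $\nu^*(W):=\nu^*(W,\mathbb R^n)$.

**Lemma 2.4.** Let $\tau>0$. Suppose that for every $\mathbf x\in\Omega$ there is $\mathbf y\in\Omega$ with

$$L\|\mathbf y-\mathbf x\|+\lambda\|W\mathbf y\|_0\le\lambda\Phi_\tau(W\mathbf x). \tag{2.1}$$

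Then (1.2) is exact for every $\nu<\tau$.

*Proof.* By (2.1) and Lipschitz continuity,

$$\mathcal W_0(\mathbf y)\le\mathcal W_\tau(\mathbf x)\le\mathcal W_\nu(\mathbf x)\le\mathcal W_0(\mathbf x).$$

So the three functions have the same infimum on $\Omega$, and every minimizer of $\mathcal W_0$ minimizes $\mathcal W_\nu$.

If $\mathbf x$ minimizes $\mathcal W_\nu$, the same chain gives $\Phi_\tau(W\mathbf x)=\Phi_\nu(W\mathbf x)$. Since $\nu<\tau$, no $|W_i\mathbf x|$ lies in $(0,\tau)$. Hence $\mathcal W_0(\mathbf x)=\mathcal W_\nu(\mathbf x)$, and $\mathbf x$ minimizes $\mathcal W_0$. □

The next lemma shows that it suffices to test the losses $\|\mathbf x-\mathbf z\|$. Define

$$E(\mathbf z):=\min_{\mathbf y\in\mathbb R^n}\big\{\|\mathbf y-\mathbf z\|+\|W\mathbf y\|_0\big\}.$$

**Lemma 2.5.** We have

$$\nu^*(W)=\sup\{c>0: E(\mathbf z)\le\Phi_c(W\mathbf z)\ \text{ for all }\mathbf z\in\mathbb R^n\}. \tag{2.2}$$

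If $l<0<u$, then $\nu^*(W,\Omega)\le\nu^*(W)$.

*Proof.* If $c$ belongs to the set in (2.2), the substitution $\mathbf x=(\lambda/L)\mathbf z$ gives (2.1) on $\mathbb R^n$ with $\tau=c\lambda/L$. So $\nu^*(W)\ge c$.

Otherwise, $\Phi_c(W\mathbf z)<E(\mathbf z)$ for some $\mathbf z$. Let $l<0<u$, which includes the case $\Omega=\mathbb R^n$. Choose $\lambda>0$ with $\lambda\mathbf z\in\Omega$, and take $f(\mathbf x)=\|\mathbf x-\lambda\mathbf z\|$ and $L=1$. Then

$$\mathcal W_{c\lambda}(\lambda\mathbf z)=\lambda\Phi_c(W\mathbf z)<\lambda E(\mathbf z)\le\inf_\Omega\mathcal W_0 .$$

Thus $\nu^*(W,\Omega)\le c$. Both claims follow. □

This explains why we allow general norms. Let $A$ have full column rank and put $\|\mathbf x\|=\frac1m\|A\mathbf x\|_1$. The $\ell_1$ loss is then 1-Lipschitz for every $b$, and the test losses correspond to $b=A\mathbf z$. So, for $\Omega=\mathbb R^n$, $\lambda\nu^*(W)$ is precisely the supremum of the caps that are exact for the design $A$ and all data $b$.

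### 2.2. The relationship between the threshold and error bounds

**Definition 2.6.** A *flat* of $W$ is a set of the form $\{i: W_i\mathbf x=0\}$ with $\mathbf x\in\mathbb R^n$. Let $h(W,\Omega)$ be the largest $h$ such that

$$h\cdot\operatorname{dist}(\mathbf x,\Omega\cap K_F)\le\|W_F\mathbf x\|_1\quad\text{for all }\mathbf x\in\Omega\text{ and all flats }F. \tag{2.3}$$

Put $h(W):=h(W,\mathbb R^n)$. Define $\delta(W)$ in the same way as $h(W)$, with $F$ ranging over all subsets of $[p]$.

These constants are positive by Hoffman's error bound [7]. The first inequality below is the standard exact penalty argument, and we include it for comparison.

**Proposition 2.7.** We have $\delta(W)\le\nu^*(W)\le h(W)$.

*Proof.* Write $\delta=\delta(W)$. Given $\mathbf z$, let $I=\{i:|W_i\mathbf z|<\delta\}$. A nearest point to $\mathbf z$ in $K_I$ shows that

$$E(\mathbf z)\le\|W_I\mathbf z\|_1/\delta+|I^c|=\Phi_\delta(W\mathbf z).$$

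By (2.2), $\nu^*(W)\ge\delta$.

Now let $c>h(W)$. There are a flat $F=\{i:W_i\mathbf a=0\}$ and a vector $\mathbf v$ with $\operatorname{dist}(\mathbf v,K_F)=1$ and $\|W_F\mathbf v\|_1<c$. Put $\mathbf z=\mathbf v+t\mathbf a$.

For large $t$, every $\mathbf y$ with $\|\mathbf y-\mathbf z\|\le p+1$ has $W_i\mathbf y\ne0$ for all $i\notin F$. If such a $\mathbf y$ lies in $K_F$, then $\|\mathbf y-\mathbf z\|\ge1$. If it does not, then $\|W\mathbf y\|_0\ge|F^c|+1$. Therefore

$$E(\mathbf z)\ge|F^c|+1>|F^c|+\|W_F\mathbf v\|_1/c\ge\Phi_c(W\mathbf z),$$

and $\nu^*(W)\le c$. □

If $W$ has full row rank, every set of rows is a flat, and the three quantities coincide. For dependent rows, the set $I$ of small entries need not be a flat. Forcing these entries to zero can then force large entries to zero as well, and (2.3) gives no useful bound on the cost. The next section resolves this difficulty.

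## 3. Flat rounding algorithm

We replace the set of small entries by a random flat. It contains no large entry, and it omits each small entry with probability at most a constant times the modulus of that entry.

### 3.1. Random flats

We use the conformal decomposition [8, Lemma 2.1]: every $d\in\operatorname{range}W$ is a finite sum of elementary vectors $g^j$ such that $g^j_id_i>0$ whenever $g^j_i\neq0$. In particular,

$$\sum_j|g^j_i|=|d_i|\qquad\text{for all } i. \tag{3.1}$$

**Lemma 3.1.** For every $d\in\operatorname{range}W$ there is a random flat $F$ such that

(i) $i\notin F$ whenever $|d_i|\ge1$;

(ii) $\mathbb P(i\notin F)\le\rho(W)|d_i|$ for all $i$.

*Proof.* We give one construction for each term in the definition of $\rho(W)$.

*The bound $\Delta(W)$.* Let $W$ be an integer matrix of rank $r$. The polytope

$$P=\{g\in\operatorname{range}W:\ \lfloor d_i\rfloor\le g_i\le\lceil d_i\rceil\ \text{ for all }i\}$$

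contains $d$. Hence there is a random vertex $g$ of $P$ with $\mathbb Eg=d$. Its zero set $F$ is a flat and satisfies (i).

Since $g$ is a vertex, there is a set $S$ of $r$ independent rows with $g_S\in\mathbb Z^S$. Choose a set $C$ of $r$ columns with $W_{S,C}$ nonsingular. These columns span $\operatorname{range}W$, so

$$g=W_{[p],C}\,W_{S,C}^{-1}\,g_S.$$

By Cramer's rule, every entry of $g$ is an integer multiple of $1/|\det W_{S,C}|$. So every nonzero entry has modulus at least $1/\Delta(W)$. Each coordinate has a fixed weak sign on $P$, and therefore

$$\mathbb P(g_i\ne0)\le\Delta(W)\,\mathbb E|g_i|=\Delta(W)|d_i|.$$

*The bound $\kappa(W)(1+\ln p_0)$.* Let $B=\{i:|d_i|\ge1\}$. If $B=\emptyset$, take $F=[p]$. Otherwise take a conformal decomposition $d=\sum_jg^j$. Let $X_j$ be independent exponential variables with rates $a_j=\|g^j\|_\infty$, and put

$$U_i=\min\{X_j:g^j_i\ne0\}\quad(i\in B),\qquad U=\max_{i\in B}U_i,\qquad J=\{j:X_j\le U\}.$$

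Let $F$ be the common zero set of the vectors $g^j$, $j\in J$. It is a flat, because a generic linear combination of these vectors has this zero set. Property (i) holds by the choice of $U$.

By (3.1), each $U_i$ is exponential with rate at least $|d_i|\ge1$. Equal rows give equal $U_i$. Thus

$$\mathbb EU\le\int_0^\infty\min\{1,p_0e^{-t}\}\,dt=1+\ln p_0 .$$

Let $U^{(j)}\in(0,\infty]$ be the value of $U$ when $X_j$ is replaced by $\infty$. It is independent of $X_j$, and $\min\{X_j,U\}=\min\{X_j,U^{(j)}\}$. In particular, $j\in J$ if and only if $X_j\le U^{(j)}$. For every fixed $s\in[0,\infty]$ we have $\mathbb P(X_j\le s)=a_j\mathbb E\min\{X_j,s\}$. Conditioning on $U^{(j)}$ gives

$$\mathbb P(j\in J)=a_j\,\mathbb E\min\{X_j,U\}\le a_j(1+\ln p_0).$$

Finally, $a_j\le\kappa(W)|g^j_i|$ whenever $g_i^j\ne0$. Summing over these $j$ and using (3.1) proves (ii). □

### 3.2. Flat rounding algorithm

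Algorithm 1 samples a flat at the scale set by (2.3) and projects onto its kernel.

> **Algorithm 1** Flat rounding
>
> **Require:** $\mathbf x\in\Omega$ and $0<h\le h(W,\Omega)$. Set $\omega=\lambda h/L$.
>
> **Step 1.** Draw a flat $F$ from Lemma 3.1 with $d=W\mathbf x/\omega$.
>
> **Step 2.** Return a point $\mathbf y\in\Omega\cap K_F$ nearest to $\mathbf x$.

Step 2 is well defined because $\Omega\cap K_F$ is closed and contains $\mathbf 0$.

### 3.3. Exactness analysis

**Theorem 3.2.** Let $\rho=\rho(W)$ and $\psi_\rho(t):=1-(1-\rho|t|)_+(1-|t|)_+$. The output of Algorithm 1 satisfies

$$\mathbb E\big[L\|\mathbf y-\mathbf x\|+\lambda\|W\mathbf y\|_0\big]\le\lambda\sum_{i=1}^p\psi_\rho\Big(\frac{W_i\mathbf x}{\omega}\Big)\le\lambda\,\Phi_{\omega/(1+\rho)}(W\mathbf x). \tag{3.2}$$

Consequently $\nu^*(W,\Omega)\ge h(W,\Omega)/(1+\rho)$, and (1.3) holds.

*Proof.* Put $t_i=|W_i\mathbf x|/\omega$ and $\pi_i=\mathbb P(i\notin F)$. By (2.3), $L\|\mathbf y-\mathbf x\|\le\lambda\sum_{i\in F}t_i$. Also $\|W\mathbf y\|_0\le|F^c|$. So the left side of (3.2) is at most

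$$\lambda\sum_{i=1}^p\big(\pi_i+(1-\pi_i)t_i\big).$$

If $t_i\ge1$, then $\pi_i=1$, and the $i$th term is $1=\psi_\rho(t_i)$. If $t_i<1$, the term equals $1-(1-\pi_i)(1-t_i)$. This is at most $\psi_\rho(t_i)$, since $1-\pi_i\ge(1-\rho t_i)_+$.

The second inequality in (3.2) follows from $\psi_\rho(t)\le\min\{1,(1+\rho)|t|\}$.

Take $h=h(W,\Omega)$. By (3.2), some outcome $\mathbf y$ satisfies (2.1) with $\tau=\omega/(1+\rho)$. Lemma 2.4 gives the lower bound on the threshold, and Proposition 2.7 gives the upper bound in (1.3). □

In particular, $h(W)/2\le\nu^*(W)\le h(W)$ for every totally unimodular $W$, in every dimension and for every norm. We next show that the factors are needed.

**Theorem 3.3.** Let $0<\varepsilon<1$.

(i) For every integer $\Delta\ge1$ there are an integer matrix $W$ of full column rank with $\Delta(W)=\Delta$ and a norm of the form $\|A\mathbf x\|_1$ for which
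$$h(W)/\nu^*(W)\ge1+\Delta-\varepsilon .$$

(ii) For every real $W\neq0$ there are a matrix $W'$, obtained by repeating rows of $W$, and a norm of the form $\|A\mathbf x\|_1$ for which
$$h(W')/\nu^*(W')\ge(1-\varepsilon)\kappa(W).$$

*Proof.* (i) Fix $n\ge2$, $R>1$, and an integer $M\ge2$ with $(M-1)R\ge M+2$. Write $s(\mathbf x)=\sum_ix_i$. Let $W$ consist of the $n\times n$ identity matrix and $M$ copies of the row $(\Delta,\dots,\Delta)$. Its $n\times n$ minors lie in $\{0,\pm1,\pm\Delta\}$, and $\Delta(W)=\Delta$. Use the norm

$$\|\mathbf x\|=(M-1)\Delta|s(\mathbf x)|+\tfrac12\|\mathbf x\|_1 .$$

We first show that $h(W)\ge1$. Let $F$ be a flat, and let $S\subseteq[n]$ index the identity rows in $F$. If $S=[n]$, then $F$ contains all rows, and $\|\mathbf x\|\le\|W\mathbf x\|_1$.

Otherwise choose $j\notin S$. Put $\sigma=s(\mathbf x)$ if the repeated rows belong to $F$, and $\sigma=0$ if they do not. Let $\mathbf x_S$ agree with $\mathbf x$ on $S$ and vanish elsewhere. The vector $\mathbf v=\mathbf x_S+(\sigma-s(\mathbf x_S))\mathbf e_j$ satisfies $\mathbf x-\mathbf v\in K_F$ and

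$$\|\mathbf v\|\le(M-1)\Delta|\sigma|+\|\mathbf x_S\|_1+\tfrac12|\sigma|\le\|W_F\mathbf x\|_1 .$$

Hence $h(W)\ge1$.

Now put $\beta=R/\Delta$ and $\mathbf z=(\beta/n,\dots,\beta/n)$. We bound $E(\mathbf z)$ by considering three cases.

- If $s(\mathbf y)=0$, then $\|\mathbf y-\mathbf z\|\ge(M-1)R\ge M+2$.
- If $s(\mathbf y)\ne0$ and $\mathbf y$ has at least two nonzero entries, then $\|W\mathbf y\|_0\ge M+2$.
- If $\mathbf y=\alpha\mathbf e_j$ with $\alpha\ne0$, then $\|W\mathbf y\|_0=M+1$ and
$$\|\mathbf y-\mathbf z\|\ge\tfrac12|\alpha-\beta|+\tfrac12\big|\alpha-\tfrac\beta n\big|+\tfrac12\beta\big(1-\tfrac1n\big)\ge\beta\big(1-\tfrac1n\big).$$

Thus

$$E(\mathbf z)\ge M+1+\frac{1-1/n}{\Delta},\qquad \Phi_c(W\mathbf z)\le M+\frac{R}{\Delta c}. \tag{3.3}$$

By (2.2), $\nu^*(W)\le R/(\Delta+1-1/n)$. Taking $n$ large and $R$ close to 1 proves (i).

(ii) By Proposition 2.7 we may assume $\kappa:=\kappa(W)>1$. Fix $R>1$, and choose an elementary vector $g=W\mathbf z$ and indices $i\neq j$ with $g_j=R$ and $|g_i|=R/\kappa$. Let $k=|\operatorname{supp}g|$, and choose an integer $M$ with $MR\ge M+p$.

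Form $W'$ from $M$ copies of row $j$, $p$ copies of each row outside $\operatorname{supp}g$, and one copy of each other row. For $\eta>0$, use the norm

$$\|\mathbf x\|=M|W_j\mathbf x|+\eta\|\mathbf x\|_1 .$$

There is a constant $C$, depending only on $W$, such that every solvable system $W_I\mathbf v=q$ has a solution with $\|\mathbf v\|_1\le C\|q\|_1$. The flats of $W'$ correspond to those of $W$. Let $F$ be a flat of $W$.

- If $j\in F$, solve $W_F\mathbf v=W_F\mathbf x$. Then $\|\mathbf v\|\le M|W_j\mathbf x|+\eta C\|W_F\mathbf x\|_1$.
- If $j\notin F$, then $W_j$ is not in the row space of $W_F$, so we may also require $W_j\mathbf v=0$. Then $\|\mathbf v\|\le\eta C\|W_F\mathbf x\|_1$.

In both cases $\mathbf x-\mathbf v\in K_F$. Hence $h(W')\ge1/(1+\eta C)$.

Next we bound $E(\mathbf z)$ for $W'$. If $W_j\mathbf y=0$, then $\|\mathbf y-\mathbf z\|\ge MR\ge M+p$. Suppose $W_j\mathbf y\ne0$. If $W\mathbf y$ has a nonzero entry outside $\operatorname{supp}g$, then $\|W'\mathbf y\|_0\ge M+p$. If not, minimality gives $\operatorname{supp}W\mathbf y=\operatorname{supp}g$, so $\|W'\mathbf y\|_0=M+k-1$. Thus

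$$E(\mathbf z)\ge M+k-1,\qquad\Phi_c(W'\mathbf z)\le M+k-2+\frac{R}{\kappa c}.$$

So $\nu^*(W')\le R/\kappa$. Taking $R$ close to 1 and $\eta$ small proves (ii). □

Repeating rows changes neither $\kappa$ nor $p_0$. Theorems 3.2 and 3.3 therefore identify the worst gap for each individual matrix, up to a logarithm.

**Corollary 3.4.** For every $W\ne0$, the supremum of $h(W')/\nu^*(W')$ over all row repetitions $W'$ and all norms lies between $\kappa(W)$ and $1+\kappa(W)(1+\ln p_0)$.

**Remark 3.5.** The function $\psi_1(t)=1-(1-|t|)_+^2$ is the minimax concave penalty [12], which is also the shape of the penalty in [4]. By (3.2), it preserves the optimal value of every unconstrained instance with $\Delta(W)=1$, $\lambda=L=1$ and $h(W)\ge1$. Conversely, let a continuous $\psi:\mathbb R\to[0,1]$ have this property. The instances in (3.3) give $n\psi(R/n)\ge2-1/n$. Letting $R\downarrow1$ yields $\psi(1/n)\ge\psi_1(1/n)$ for every $n\ge2$. So $\psi_1$ cannot be lowered at any of these points.

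## 4. Graph differences and examples

In this section the norm is Euclidean, and $\Omega=\mathbb R^n$ unless stated otherwise.

### 4.1. The threshold of a graph

Let $G$ be a loopless multigraph with $n$ vertices and at least one edge. Its incidence matrix $W_G$ has one row $x_v-x_w$ for each edge $vw$. It is totally unimodular, so $\rho(W_G)=1$. Write $\operatorname{cut}(S,T)$ for the number of edges between disjoint vertex sets $S$ and $T$. Call $(S,T)$ *admissible* if each set induces a connected subgraph and $\operatorname{cut}(S,T)\ge1$.

**Proposition 4.1.** We have $h(W_G)/2\le\nu^*(W_G)\le h(W_G)$, where

$$h(W_G)=\min_{(S,T)\text{ admissible}}\operatorname{cut}(S,T)\sqrt{\frac1{|S|}+\frac1{|T|}} . \tag{4.1}$$

*Proof.* By Theorem 3.2, only (4.1) needs proof. Denote its right side by $\chi$. The flats are exactly the sets of all edges lying inside the parts of a partition of the vertices into connected parts. The kernel of such a flat consists of the vectors that are constant on each part.

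For an admissible pair, take the partition into $S\cup T$ and singletons, and let $\mathbf x=\mathbf 1_S$. Then $\|W_F\mathbf x\|_1=\operatorname{cut}(S,T)$ and $\operatorname{dist}(\mathbf x,K_F)=(1/|S|+1/|T|)^{-1/2}$. So $h(W_G)\le\chi$.

Conversely, let $V$ be a part of any such partition. The minimal cuts of a connected graph are those with both sides connected. So the elementary vectors of $W_{G[V]}$ are multiples of $W_{G[V]}\mathbf 1_S$ with $(S,V\setminus S)$ admissible. By conformal decomposition, $\mathbf x|_V$ is a constant plus $\sum_j\alpha_j\mathbf 1_{S_j}$ for such sets $S_j$, and

$$\|W_{G[V]}\mathbf x|_V\|_1=\sum_j|\alpha_j|\operatorname{cut}(S_j,V\setminus S_j).$$

The distance from $\mathbf 1_{S_j}$ to the constants on $V$ is at most $\operatorname{cut}(S_j,V\setminus S_j)/\chi$. The triangle inequality, applied over $j$ and over the parts, gives $\operatorname{dist}(\mathbf x,K_F)\le\|W_F\mathbf x\|_1/\chi$. □

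Let $w_{\min}$ be the least multiplicity of an edge. Proposition 4.1 gives

$$w_{\min}/\sqrt n\le\nu^*(W_G)\le\sqrt2\,w_{\min}.$$

This trivial estimate is accurate within a factor $\sqrt{2n}$. The exponent $1/2$ cannot be improved efficiently.

**Theorem 4.2.** Let $0<\varepsilon<1/2$. Unless P = NP, no polynomial-time algorithm computes, for every multigraph $G$, a number $a$ with $a\le\nu^*(W_G)\le n^{1/2-\varepsilon}a$.

*Proof.* It is NP-complete to decide whether a graph has an induced path containing three given vertices (see [14]; this goes back to [13]). Such a path exists if and only if two of the vertices are joined by an induced path that uses an edge at the third. It therefore suffices to decide the following question: given a simple graph $H$ on $k$ vertices, distinct vertices $s,t$ and an edge $e$, is there an induced $s$–$t$ path through $e$?

Put $N=(25k)^{\lceil1/\varepsilon\rceil}$ and $n=k+2N\le3N$. Attach $N$ new leaves to each of $s$ and $t$. Then replace every edge except $e$ by $n$ parallel copies. The resulting multigraph $G$ has polynomial size.

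Suppose the path exists. Split it at $e$, and add the leaves of $s$ and of $t$ to their respective halves. This gives an admissible pair with cut 1 and both sizes at least $N$. So $a\le\nu^*(W_G)\le\sqrt{2/N}$.

Suppose the path does not exist, and let $(S,T)$ be admissible. If an edge other than $e$ joins $S$ and $T$, the value of the pair in (4.1) is at least $\sqrt n$.

Otherwise $e$ is the only edge between them. The vertices $s,t$ cannot lie one in each set, since shortest paths inside $S$ and $T$ to the ends of $e$ would form an induced $s$–$t$ path through $e$. Hence one of the two sets contains neither $s$ nor $t$. It is connected and contains an end of $e$, so it contains no new leaf and has at most $k$ vertices. The value of the pair is then at least $1/\sqrt k$.

By Proposition 4.1, $\nu^*(W_G)\ge1/(2\sqrt k)$. Therefore

$$a\ge\frac{n^{\varepsilon-1/2}}{2\sqrt k}\ge\frac{N^\varepsilon}{2\sqrt{3kN}}>\sqrt{2/N}.$$

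Comparing $a$ with $\sqrt{2/N}$ decides the question. □

### 4.2. Examples

**Example 4.3.** (Failure of the singular value bound) Let

$$W=\begin{pmatrix}1&0\\1&0.1\\0&1\end{pmatrix},\qquad \mathbf z=(0,\,1.5)^\top,\qquad f(\mathbf x)=\|\mathbf x-\mathbf z\|_2,$$

with $\lambda=L=1$, $\nu=1/2$ and $-l_i=u_i=2$. Then $\sigma_{\min}(W)=1$, and the hypotheses of [1, Theorem 2.5] hold.

Every $\mathbf x\ne\mathbf 0$ has $\|W\mathbf x\|_0\ge2$. So $\mathbf 0$ is the unique minimizer of (1.1), with value $1.5$. However, $\mathcal W_\nu(\mathbf z)=1.3<1.5=\mathcal W_\nu(\mathbf 0)$. The step that fails in [1] is inequality (2.7) there, which relies on $\sigma_{\min}(W_I)\ge\sigma_{\min}(W)$. This need not hold when the rows are dependent.

**Example 4.4.** (All pairwise differences) For the complete graph, the quantity minimized in (4.1) is $\sqrt{|S||T|(|S|+|T|)}$. Thus $h=\sqrt2$, and $1/\sqrt2\le\nu^*\le\sqrt2$ for every $n\ge2$.

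By contrast, the least nonzero singular value is $\sqrt n$. For even $n$, the rows of a Hamiltonian path and the indicator of its first half give $\delta\le2/\sqrt n$. So the singular value is too large, and the Hoffman bound is too small, each by a factor of order at least $\sqrt n$.

**Example 4.5.** (Exactness without the lower bound property) Let $m\ge37$. Take a complete graph on disjoint sets $V_0$ and $V_1$ together, where $|V_0|=|V_1|=m$. Add a vertex $v_*$ adjacent only to one $v_0\in V_0$ and one $v_1\in V_1$.

Every admissible pair with $|S|\le|T|$ has $\operatorname{cut}(S,T)\ge|S|$. This is clear for $|S|=1$, and otherwise follows from $\operatorname{cut}(S,T)\ge|S\setminus\{v_*\}|\,|T\setminus\{v_*\}|$. Hence $h\ge1$. With $\lambda=L=1$, the relaxation is exact for all $\nu<1/2$.

Fix any $\nu\in[3/\sqrt m,1/2)$. Let $\bar{\mathbf x}$ equal $0$ on $V_0$, $3\nu/2$ on $V_1$, and $3\nu/4$ at $v_*$. Let $D(\mathbf x)$ be the mean of $\mathbf x$ on $V_1$ minus its mean on $V_0$. Put $\eta=1/(\nu\sqrt{2m})$ and

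$$f(\mathbf x)=\max\big\{-1,\ \eta\|\mathbf x-\bar{\mathbf x}\|_2-D(\mathbf x-\bar{\mathbf x})/\nu\big\}.$$

This loss is convex and bounded below, with Lipschitz constant at most $3\eta\le1$.

Let $\mathrm{TV}_j$ be the sum of $|x_v-x_w|$ over the edges inside $V_j$. It bounds the difference between $x_{v_j}$ and the mean on $V_j$. So near $\bar{\mathbf x}$,

$$\Phi_\nu(W_G\mathbf x)=m^2+\frac{x_{v_1}-x_{v_0}+\mathrm{TV}_0+\mathrm{TV}_1}{\nu}\ge m^2+\frac{D(\mathbf x)}\nu ,$$

with equality at $\bar{\mathbf x}$. It follows that $\mathcal W_\nu(\mathbf x)\ge\mathcal W_\nu(\bar{\mathbf x})+\eta\|\mathbf x-\bar{\mathbf x}\|_2$ near $\bar{\mathbf x}$. Thus $\bar{\mathbf x}$ is a strict local minimizer of (1.2), and hence a lifted stationary point. Yet two entries of $W_G\bar{\mathbf x}$ have modulus $3\nu/4$.

Moreover, $\bar{\mathbf x}$ is not a local minimizer of (1.1). Along $\mathbf 1_{V_1}-\mathbf 1_{V_0}$, the support of $W_G\mathbf x$ is locally constant and $f$ has slope $-1/\nu$.

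**Example 4.6.** (Matrices in general position) Suppose that $p\ge n$ and every $n$ rows of $W$ are independent. Let $\mu$ be the largest norm of a column of $W_S^{-1}$ over all $|S|=n$. Then

$$1/\mu\le\nu^*(W)\le(p-n+1)/\mu. \tag{4.2}$$

For the lower bound, extend a set $I$ with $|I|\le n$ to an $n$-set $S$. The vector $\mathbf v=W_S^{-1}(W_I\mathbf x,0)$ satisfies $\mathbf x-\mathbf v\in K_I$ and $\|\mathbf v\|\le\mu\|W_I\mathbf x\|_1$. For $|I|>n$, use an $n$-subset of $I$. Hence $\delta(W)\ge1/\mu$.

For the upper bound, rescale a column attaining $\mu$ to a vector $\mathbf z$ of norm $p-n+1$. Every $\mathbf y\neq\mathbf 0$ has $\|W\mathbf y\|_0\ge p-n+1$, so $E(\mathbf z)=p-n+1$. On the other hand, $\Phi_c(W\mathbf z)\le p-n+(p-n+1)/(\mu c)$. Now (2.2) gives (4.2).

Let $W$ have independent standard Gaussian entries, with $p/n\to\gamma>1$. Y. Shmalo [15] proved that, in probability,

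$$\frac1n\ln\min_{|S|=n}\sigma_{\min}(W_S)\to-\big(\gamma\ln\gamma-(\gamma-1)\ln(\gamma-1)\big).$$

The number $1/\mu$ is within a factor $\sqrt n$ of this minimum. By (4.2), $\frac1n\ln\nu^*(W)$ has the same limit. So the threshold is exponentially small, although $\sigma_{\min}(W)$ is of order $\sqrt n$.

Table 1 collects the two-sided bounds.

**Table 1.** The exactness threshold for $\Omega=\mathbb R^n$.

| Matrix $W$ | Lower bound on $\nu^*$ | Upper bound on $\nu^*$ |
|---|---|---|
| full row rank | $h$ | $h$ |
| totally unimodular | $h/2$ | $h$ |
| integer | $h/(1+\Delta)$ | $h$ |
| real | $h/(1+\kappa(1+\ln p_0))$ | $h$ |
| general position | $1/\mu$ | $(p-n+1)/\mu$ |

## 5. Conclusions

The exactness threshold of the capped-$\ell_1$ relaxation is governed by error bounds on the flats of $W$. These determine it within the sharp factor $1+\Delta$ for integer matrices. For real matrices, the worst factor is the circuit imbalance, up to a logarithm. On graphs, the threshold can greatly exceed the range in which stationary points have the lower bound property, and on multigraphs it is hard to approximate within $n^{1/2-\varepsilon}$.

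Three points remain open. We do not know whether the logarithm in Corollary 3.4 is needed. The factor $1+\Delta$ is sharp for norms $\|A\mathbf x\|_1$, but a smaller one may hold for the Euclidean norm. For a bounded box with $l<0<u$, we have proved $h(W,\Omega)/(1+\rho)\le\nu^*(W,\Omega)\le h(W)$, but no upper bound in terms of $h(W,\Omega)$.
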